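\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\tr}{\mathrm{trace}}

\title{On Strong Consistency of Kernel Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel clustering of a high-dimensional mixture is known to recover every label when there are no outliers, and most labels when there are a few. We determine when every inlier label can still be recovered. For a fixed number of balanced spherical Gaussian clusters in any dimension $p$, with $m=o(n)$ outliers that may depend on the inliers, we find the critical separation with its sharp constant. It is attained in polynomial time by a kernel $k$-means algorithm built on Huber's score function. For $p\ge m\log n$ we also find, up to logarithmic factors, the minimax number of inliers that the outliers cause to be misclustered. This number can be polynomially larger than the disagreement between any two plausible clusterings of the data. In very high dimension the transition is discontinuous: at the threshold, the number of unavoidable errors jumps from zero to order $\sqrt m$.
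\end{abstract}

\section{Introduction}

Kernel versions of $k$-means work with a matrix of pairwise similarities in place of the raw observations \cite{dhillon}. They were introduced to find non-linear cluster boundaries. They have a second attraction: a bounded kernel limits the influence of any single observation.

Guarantees for clustering are usually stated for mixture models. A method is weakly consistent if the fraction of misclustered points vanishes, and strongly consistent if their number does. For spherical Gaussian mixtures without outliers both notions are well understood. Exponential error rates are proved in \cite{luzhou,gv,chen26}. The sharp threshold for strong consistency is due to Ndaoud \cite{ndaoud} for two clusters and to Chen and Yang \cite{chenyang} for more.

Less is known with outliers. Following work of Cai and Li on networks \cite{caili}, Yan and Sarkar \cite{ys} studied a kernel semidefinite program (SDP) and kernel SVD in high dimension. Their SDP is strongly consistent without outliers, but with $m$ arbitrary outliers their bound allows order $m$ or more errors. The guarantees of \cite{ssh}, and those of \cite{liumoitra} for networks, also concern weak consistency. Jana, Yang and Kulkarni \cite{jana} retain the outlier-free error rate on the inliers, provided the separation exceeds a multiple of $\sqrt p$. Robust mixture learning, as in \cite{dmitriev}, needs much less separation, but it estimates the centers and does not guarantee each label.

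This leaves two questions. When does strong consistency survive arbitrary outliers? When it does not, how many inliers must be lost? We answer the first with a sharp constant in every dimension, and the second up to logarithmic factors in high dimension. To our knowledge both answers are new.

Several ingredients come from earlier work. Clipped scores and their trade-off between bias and variance are due to Huber and Hampel \cite{huber,hampel}; see \cite{rieder} for shrinking contamination. Our initialization adapts spectral filtering \cite{dkk,acharya}, and our analysis of the iterations follows the contraction arguments of \cite{luzhou,ndaoud}. That an adversary gains power by seeing the sample, or by targeting one point, is known in other problems \cite{canonne,hanneke}. Lower bounds under contamination usually compare two hypotheses \cite{cgr}. The second question needs a different construction, which uses many overlapping hypotheses at once.

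Section~\ref{sec:setup} gives the model and the algorithm, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proof}, with the proofs of most lemmas in the appendix.

\section{Problem Setup}\label{sec:setup}

We observe $Y_1,\dots,Y_n\in\bR^p$. The $n-m$ inliers, indexed by $\cI$, satisfy
\[
Y_i=\mu_{z_i}+W_i,\qquad z_i\in[r],\qquad W_i\sim\cN(0,I_p)\ \text{independent}.
\]
An adversary who sees the centers, the labels and the inliers supplies the $m$ outliers, indexed by $\cO$. The points are listed in random order. After division by $\sqrt p$, this is the model of \cite{ys} with Gaussian noise of common known variance.

Put $N=n/r$, $\varepsilon=m/N$, $C_a=\{i\in\cI:z_i=a\}$ and $d_{ab}=\|\mu_a-\mu_b\|$. The labels are \emph{balanced} if $\big||C_a|-N\big|\le 2m+n^{2/3}$ for all $a$. An \emph{instance with separation $\Delta$} consists of centers with $d_{ab}\ge\Delta$ for $a\ne b$, balanced labels, and an adversary. The error $\err(\hat z)$ of a labeling is the number of misclustered inliers, minimized over permutations of $[r]$. Estimators may be randomized and may know $r$, $m$ and $\Delta$.

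Throughout, $r\ge2$ is fixed, $n\to\infty$, $m=o(n)$, and $p$ depends on $n$ arbitrarily. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $r$ and on the parameter $\eta$ below. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Distances between laws are in total variation. We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Let $\psi_c(x)=\max\{-c,\min\{x,c\}\}$ be Huber's function, and define
\[
\alpha_c=P(|Z|\le c),\quad \beta_c=\bE\psi_c(Z)^2,\quad h_c=\bE(|Z|-c)_+,\quad
\gamma_c=\frac{c}{\alpha_c},\quad V_c=\frac{\beta_c}{\alpha_c^2}.
\]
Here $\gamma_c$ is the gross-error sensitivity of Huber's estimator and $V_c$ is its asymptotic variance. Integration by parts gives $\alpha_c=\bE Z\psi_c(Z)=\beta_c+ch_c$. The function $\gamma_c$ is increasing and $V_c\ge1$. We have $(\gamma_c,V_c)\to(\sqrt{\pi/2},\pi/2)$ as $c\to0$, and $V_c\to1$ as $c\to\infty$. Set
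\[
\snr(\Delta,c)=\frac{\Delta^2/2-\gamma_c\varepsilon\sqrt p}{\sqrt{\Delta^2+2V_c\,p/N}} .
\]
When this is nonnegative, $\snr(t\Delta,c)\ge t\,\snr(\Delta,c)$ for all $t\ge1$. Let $\Delta_*$ be the infimum of those $\Delta$ for which $\snr(\Delta,c)\ge\sqrt{2\log n}$ for some $c$. Solving the quadratic gives
\begin{equation}\label{eq:thr}
\Delta_*^2=\inf_{c>0}\left\{2\gamma_c\varepsilon\sqrt p+4\log n\left(1+\sqrt{1+\frac{\gamma_c\varepsilon\sqrt p+V_c\,p/N}{\log n}}\right)\right\}.
\end{equation}
In particular,
\begin{equation}\label{eq:order}
\Delta_*^2\asymp\log n+\sqrt{p\log n/n}+\varepsilon\sqrt p .
\end{equation}

\subsection{A robust kernel clustering algorithm}

\paragraph{Filtered kernel SVD.}
The first stage deletes points until the Gram matrix, shifted by $pI$, is close to a positive semidefinite matrix of rank $r$. It returns rough labels, together with offsets $\nu_j$ that estimate the squared length of the noise in $Y_j$. Let $\sigma=C_0(n+\sqrt{np})$, where $C_0$ is a large constant.

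\begin{algorithm}[h]
\caption{Filtered kernel SVD}\label{alg:init}
\begin{algorithmic}[1]
\STATE Set $A=[n]$, and write $H_A=(\ip{Y_i}{Y_j})_{i,j\in A}-pI$.
\WHILE{$\max\{\lambda_{r+1}(H_A),-\lambda_{\min}(H_A)\}>2\sigma$ and $|A|>n/2$}
\STATE Let the columns of $U$ be the top $r+1$ eigenvectors and the bottom eigenvector of $H_A$. Delete one index from $A$, choosing $i$ with probability $\|U_{i\cdot}\|^2/(r+2)$.
\ENDWHILE
\STATE Let $\hat X$, with rows $\hat X_j$, consist of the top $r$ eigenvectors of $H_A$ scaled by $\sqrt{(\lambda_l)_+}$.
\STATE Set $\nu_j=\|Y_j\|^2-\|\hat X_j\|^2$ for $j\in A$.
\STATE For $a=1,\dots,r$, take the unlabeled row with the most unlabeled rows within distance $\Delta_*/4$. Give label $a$ to all unlabeled rows within distance $\Delta_*/2$ of it.
\end{algorithmic}
\end{algorithm}

\paragraph{Huber kernel $k$-means.}
The second stage repeatedly moves each point to its nearest cluster. The distance to a cluster is computed from a bounded Lipschitz function of the squared pairwise distances. This kernel has bandwidth of order $\sqrt p$ and is recentered at each point.

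\begin{algorithm}[h]
\caption{Huber kernel $k$-means with clipping level $c$}\label{alg:huber}
\begin{algorithmic}[1]
\STATE If $p<p_0:=\lceil\min\{1/\varepsilon,\log n\}\log^2n\rceil$, append independent $\cN(0,1)$ coordinates until $p=p_0$.
\STATE Run Algorithm~\ref{alg:init} to get partial labels $\hat z$ and offsets $\nu$.
\FOR{$\lceil\log n\rceil$ rounds}
\STATE For all $i\in[n]$ and $a\in[r]$, let $T_{ia}$ solve
$\displaystyle\sum_{j\ne i:\ \hat z_j=a}\psi_c\Big(\frac{\|Y_i-Y_j\|^2-\nu_j-T_{ia}}{2\sqrt p}\Big)=0$.
\STATE For all $i$, set $\hat z_i=\arg\min_aT_{ia}$. If $\nu_i$ is undefined, set $\nu_i=\min_aT_{ia}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}

Our first result shows that $\Delta_*$ is the threshold for strong consistency.

\begin{theorem}\label{th:sharp}
Fix $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose $\Delta^2\ge(1+\eta)\Delta_*^2$. For a clipping level $c$ depending only on $(n,p,m,r,\eta)$, the polynomial-time Algorithm~\ref{alg:huber} has $\err=0$ w.h.p., uniformly over instances with separation $\Delta$.
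\item[(b)] Suppose $\Delta^2\le(1-\eta)\Delta_*^2$. Every estimator has $\err\ge1$ with probability at least $1/2-o(1)$ on some instance with separation $\Delta$.
\end{itemize}
\end{theorem}

\begin{remark}
For $m=0$, Eq.~\eqref{eq:thr} becomes $4\log n\,\big(1+\sqrt{1+rp/(n\log n)}\big)$, the threshold of \cite{ndaoud,chenyang}. Outliers leave this value unchanged to first order if and only if $m=o(m_*)$, where
\[
m_*=\sqrt{n\log n}+n\log n/\sqrt p .
\]
If $m/m_*\to\infty$, then $\Delta_*^2=(1+o(1))\sqrt{2\pi}\,\varepsilon\sqrt p$, and this value is approached as $c\to0$. Thus the best kernel moves from a linear function to a step function as the number of outliers grows.
\end{remark}

\begin{remark}
In our scaling, the analysis in \cite{ys} assumes $\Delta^2\gtrsim\sqrt{p\log n}$ and $p/\log n\to\infty$. Under these conditions Algorithm~\ref{alg:huber} misclusters no inlier, for every $m=o(n)$.
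\end{remark}

We next count the errors below the threshold. To isolate the damage done by outliers, we assume that exact recovery would be possible without them. Define
\[
s_0=\frac{m^2p}{n^2\Delta^4},\qquad
M_*=\min\Big\{\sqrt{ms_0},\ \frac{s_0\,p}{m}\Big\}
=\min\Big\{\frac{m^{3/2}\sqrt p}{n\Delta^2},\ \frac{mp^2}{n^2\Delta^4}\Big\}.
\]

\begin{theorem}\label{th:rate}
Let $m\ge1$, $p\ge m\log n$ and $\Delta^2\ge C(\log n+\sqrt{p\log n/n})$, for a large constant $C$.
\begin{itemize}
\item[(a)] Some estimator has $\err\lesssim M_*$ w.h.p., uniformly over instances with separation $\Delta$.
\item[(b)] If $s_0\ge C\log n$, every estimator has $\err\gtrsim M_*/\log n$ with probability at least $1/8-o(1)$ on some instance with separation $\Delta$.
\item[(c)] If $p\ge n^4$ and $\Delta^2\le(1-\eta)\sqrt{2\pi}\,\varepsilon\sqrt p$ for a fixed $\eta\in(0,1)$, the conclusion of (b) holds with $M_*$ in place of $M_*/\log n$.
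\end{itemize}
\end{theorem}

The estimator in (a) is not claimed to be efficient. The hypotheses imply $s_0=o(m)$, which we use repeatedly. Combining the two theorems gives a discontinuous transition.

\begin{corollary}
Let $p\ge n^4$ and $m/\sqrt{n\log n}\to\infty$, and fix $\eta\in(0,1)$. At $\Delta^2=(1+\eta)\Delta_*^2$ all inliers can be recovered. At $\Delta^2=(1-\eta)\Delta_*^2$ the minimax number of misclustered inliers is of order $\sqrt m$.
\end{corollary}

\begin{remark}
Lemma~\ref{lem:pair} shows that any two plausible clusterings of the data disagree on only $O(s_0)$ of their common inliers. One might therefore expect the rate $s_0$. The rate is larger because different clusterings also disagree about \emph{which} points are inliers, and an estimator has to be accurate for all of them.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

Fix an $r$-dimensional subspace containing the centers. For an inlier write $Y_i=X_i+G_i$, where $X_i$ is the projection on this subspace, which we identify with $\bR^r$. Let $X$ and $G$ have rows $X_i$ and $G_i$. Standard Gaussian matrix bounds \cite{vershynin} give, w.h.p.,
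\begin{equation}\label{eq:basic}
\|GG^T-pI\|\le\sigma,\qquad \sum_{i\in\cI}\|X_i-\mu_{z_i}\|^2\le\sigma,\qquad
\max_{i\in\cI}\|X_i-\mu_{z_i}\|^2\le C_0\log n .
\end{equation}
Both upper bounds use the following deterministic fact. It needs no bound on the distances between centers.

\begin{lemma}\label{lem:rigid}
Let $X,X'$ be matrices with $r$ columns such that $\|XX^T-X'X'^T\|\le t$ and $\sum_i\|X_i-\mu_{z_i}\|^2\le t$. Then for some orthogonal $Q$,
\[
\sum_i\|X'_i-Q\mu_{z_i}\|^2\lesssim t\qquad\text{and}\qquad
\sum_i\big|\|X_i\|^2-\|X'_i\|^2\big|\lesssim t .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:sharp}(a)}

Write $\Gamma=\Delta_*^2$. If $p<p_0$, then $\Gamma=(8+o(1))\log n$ both before and after padding. So we may assume $p\ge p_0$. By \eqref{eq:order}, we then have $\Gamma=o(\sqrt p)$ and $\sigma=o(N\Gamma)$.

By the behavior of $\gamma_c$ and $V_c$ at $0$ and $\infty$, restricting \eqref{eq:thr} to a suitable compact subinterval of $(0,\infty)$, depending only on $\eta$, raises the infimum by a factor of at most $1+\eta/2$. Take $c$ to be the minimizer on that interval. Then for some constant $\delta>0$,
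\begin{equation}\label{eq:margin}
\gamma_c\varepsilon\sqrt p+\sqrt{2\log n\,(d^2+2V_cp/N)}\le(1-\delta)d^2/2\qquad\text{for all }d\ge\Delta .
\end{equation}

\begin{lemma}\label{lem:init}
W.h.p.\ Algorithm~\ref{alg:init} deletes $O(m+\log n)$ points. After a permutation of labels, it labels all but $o(n)$ inliers correctly, and
\[
\sum_{j\in\cI\ \mathrm{labeled}}\|\mu_{z_j}-\mu_{\hat z_j}\|^2+\sum_{j\in\cI\cap A}\big|\nu_j-\|G_j\|^2\big|\lesssim\sigma .
\]
\end{lemma}

For inliers $i\ne j$ let $g_{ij}=\ip{G_i}{G_j}/\sqrt p$ and $K_{ij}=\psi_c(g_{ij})$, and let $K_{ii}=0$. Put $\rho_{ia}=\|Y_i-\mu_a\|^2$ and $\xi^*_{ia}=\sum_{j\in C_a}K_{ij}$. The next lemma involves only the inliers.

\begin{lemma}\label{lem:conc}
W.h.p.\ the following hold uniformly in $i\in\cI$ and $a,b\in[r]$.
\begin{itemize}
\item[(i)] The empirical distribution function of $(g_{ij})_{j\in C_a\setminus\{i\}}$ is uniformly within $o(1)$ of $\Phi$, and $|\xi^*_{ia}|\lesssim\sqrt{n\log n}$.
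\item[(ii)] If $z_i=a\ne b$, then
$\rho_{ib}-\rho_{ia}-\frac{2\sqrt p}{N\alpha_c}(\xi^*_{ib}-\xi^*_{ia})\ge2\gamma_c\varepsilon\sqrt p+\delta d_{ab}^2/2$.
\item[(iii)] $p\|K\|^2/N^2\lesssim\Gamma^2/\sqrt{\log n}$.
\end{itemize}
\end{lemma}

Call a state of Algorithm~\ref{alg:huber} \emph{good} if all but $o(n)$ inliers are labeled correctly and
\[
\sum_{j\in\cI\ \mathrm{labeled}}\Big(\|\mu_{z_j}-\mu_{\hat z_j}\|^2+\big|\nu_j-\|G_j\|^2\big|\Big)=o(N\Gamma).
\]
Let $m_a$ be the number of outliers with label $a$. Let $\xi_{ia}=\sum_{j\in\cI:\hat z_j=a}K_{ij}$ and $D_{ia}=\Gamma+\|\mu_{z_i}-\mu_a\|^2$.

\begin{lemma}\label{lem:huber}
On the events above, in a good state, $\xi_{ia}=o(N)$ and
\[
\Big|T_{ia}-\rho_{ia}+\frac{2\sqrt p}{N\alpha_c}\xi_{ia}\Big|\le\frac{2\gamma_cm_a\sqrt p}{N}+o\Big(D_{ia}+\frac{\sqrt p}{N}|\xi_{ia}|\Big),
\]
uniformly in $i\in\cI$ and $a\in[r]$.
\end{lemma}

The initial state is good by Lemma~\ref{lem:init}. Consider a good state in which $k$ inliers are unlabeled or mislabeled. Then $\xi_{ia}=\xi^*_{ia}+(Kv_a)_i$ for vectors $v_a$ with $\|v_a\|^2\le k$. Note that $\sqrt p\,|\xi^*_{ia}|/N\lesssim\Gamma$ and $m_a+m_b\le m$. For $z_i=a\ne b$, Lemmas~\ref{lem:conc}(ii) and~\ref{lem:huber} therefore give
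\[
T_{ib}-T_{ia}\ge\frac{\delta}{4}d_{ab}^2-\frac{C\sqrt p}{N}\max_l|(Kv_l)_i| .
\]
The left side is at most zero if $i$ is moved to cluster $b$. Hence the new labels $\hat z'$ satisfy
\[
\sum_{i\in\cI}\|\mu_{z_i}-\mu_{\hat z'_i}\|^4\lesssim\frac{p\|K\|^2k}{N^2}\lesssim\frac{\Gamma^2k}{\sqrt{\log n}} .
\]
Every nonzero term on the left is at least $\Gamma^2$. So there are now $O(k/\sqrt{\log n})$ errors, and $\sum_i\|\mu_{z_i}-\mu_{\hat z'_i}\|^2\lesssim N\Gamma/\sqrt{\log n}$.

It remains to check the offsets created in the first round. We have $\rho_{ia}=\|G_i\|^2+\|X_i-\mu_a\|^2$ and $D_{ia}\lesssim\Gamma+\|X_i-\mu_a\|^2$. Lemma~\ref{lem:huber} thus gives $\min_aT_{ia}=\|G_i\|^2+o(\sqrt p)$. The new offsets have total error $o((m+\log n)\sqrt p)=o(N\Gamma)$.

All later states are therefore good, with $o(\cdot)$ terms that do not depend on the round. After $\lceil\log n\rceil$ rounds no error remains.\qed

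\subsection{Proof of Theorem~\ref{th:sharp}(b)}\label{sec:lower}

A \emph{reading} of a data set is a subset of $n-m$ of its points, with labels for them and a choice of centers. Suppose a random data set has a reading whose law is within $o(1)$ of an uncontaminated sample, drawn under some prior on admissible centers and labels. The conditional law of the other $m$ points given the reading is a valid adversary. So a lower bound on the probability of error for this reading holds, up to $o(1)$, on some instance.

In all our lower bounds, clusters $3,\dots,r$ have fixed distant centers and $\lfloor(n-m)/r\rfloor$ points each, and they are common to all readings. The other $n_2=(2+o(1))N$ inliers have labels $z_i=\pm1$ and centers $\pm\mu$. We write $y_i=z_iY_i\sim\cN(\mu,I)$. A data set with fewer than $n$ points is padded with fixed points.

We may assume $\Delta^2=(1-\eta)\Delta_*^2$. Let the signs be independent and uniform, and let $\mu$ be uniform on the sphere of radius $\Delta/2$. Call the resulting law $P$. If $\Delta^2\le(8-2\eta)\log n$, then even with $\mu$ known and no outliers, the probability of exact recovery is at most $2\Phi(\Delta/2)^{n_2}=o(1)$. So assume $\Delta^2>(8-2\eta)\log n$, which forces $p\to\infty$.

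We will plant one weak point, so mildly that the planting cannot be detected. The outliers will then make its label ambiguous.

\paragraph{Parameters.}
Let $m'=(1-\eta/2)m$ if $m\ge n^{1/4}$, and $m'=1/n$ otherwise. Replacing $\varepsilon$ by $\varepsilon'=m'/N$ multiplies \eqref{eq:thr} by at least $1-\eta/2$ for large $n$. By the scaling property, the corresponding ratio $\snr'$ satisfies $\snr'(\Delta,c)\le\sqrt{(2-\eta)\log n}$ for all $c>0$.

Put $\theta(c)=(4\sqrt p/\Delta^2+2N\alpha_c/\sqrt p)^{-1}$. Let $c\ge0$ be the least value with $2\theta(c)h_c\le\varepsilon'$, and set
\[
\theta=\theta(c),\qquad \lambda=\frac\Delta2-\frac{2\theta\sqrt p}{\Delta}=\frac{\Delta\theta N\alpha_c}{\sqrt p}.
\]
If $c>0$, then $2\theta h_c=\varepsilon'$, and the identity $\alpha_c=\beta_c+ch_c$ gives
\[
\frac{\Delta^2}2-\gamma_c\varepsilon'\sqrt p=\lambda\Delta+\frac{2\theta\beta_c\sqrt p}{\alpha_c}
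=\frac{\theta N\alpha_c}{\sqrt p}\Big(\Delta^2+\frac{2V_cp}{N}\Big).
\]
Thus $\snr'(\Delta,c)=(\lambda^2+2N\theta^2\beta_c)^{1/2}$, and so
\begin{equation}\label{eq:budget}
\lambda^2+2N\theta^2\beta_c\le(2-\eta)\log n .
\end{equation}
This also holds if $c=0$, when the left side is zero. It implies $\Delta/2\ge\lambda+1$ for large $n$.

We also have $\theta(1+c)\to0$. Indeed, if $c\le1$ then $\theta\le\varepsilon'/(2h_1)$. If $c>1$, then $\theta^2\lesssim\log n/n$ by \eqref{eq:budget}, and $h_c\ge n^{-2}$ gives $c\lesssim\sqrt{\log n}$.

\paragraph{Planting.}
Let $R_i$ be the event that the coordinate of $y_i$ along $\mu$ lies in $[\Delta/2-\lambda-1,\Delta/2-\lambda]$ and that its component orthogonal to $\mu$ has squared norm at least $p$. Put $v_i=y_i/\|y_i\|$ and $\theta_i=\ip{v_i}{\mu}$. On $R_i$ we have $0\le\theta_i\le\theta$. Define
\[
\ell_i(x)=\frac{e^{-\theta_i\psi_c(x)}}{\bE_Z\, e^{-\theta_i\psi_c(\theta_i+Z)}},\qquad
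\Lambda_i=\frac{\mathbf 1_{R_i}}{P(R_i)}\prod_{j\ne i}\ell_i(\ip{y_j}{v_i}).
\]
Let $P_i$ be the law with density $\Lambda_i$ relative to $P$.

\begin{lemma}\label{lem:plant}
The mixture $n_2^{-1}\sum_iP_i$ is within $o(1)$ of $P$.
\end{lemma}

\paragraph{The attack.}
Choose $i$ uniformly and sample from $P_i$. Condition on $\mu$, $z$, $y_i$ and the components of the $y_j$ orthogonal to $v_i$. The coordinates $\ip{y_j}{v_i}$, $j\ne i$, are then independent with density
\[
f(x)\propto\phi(x)\,e^{\theta_i(x-\psi_c(x))}.
\]
The distance between $f(x)$ and $f(-x)$ is at most $\bE\sinh(\theta(|Z|-c)_+)=(1+o(1))\theta h_c$.

Reflecting $\mu$ and all the $y_j$ in the hyperplane $v_i^\perp$, and changing the sign of $z_i$, preserves $P_i$. This map fixes $Y_i$ and replaces the density $f(x)$ by $f(-x)$. Couple these two densities maximally, independently for each $j$. We obtain two samples with law $P_i$, both containing $Y_i$. They give $Y_i$ opposite labels and agree on the labels of all other common points.

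The number of points in which the samples differ is conditionally binomial, with mean at most $(1+o(1))\,2N\theta h_c\le(1+o(1))m'$. So it is at most $m$ w.h.p. The union of the samples is then one data set with two readings, and no labeling is correct for both. Lemma~\ref{lem:plant} completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:rate}(a)}

A bar denotes an average over a set of points. Call a reading \emph{regular} if it is balanced, has separation $\Delta$, satisfies \eqref{eq:basic}, and satisfies the following for every nonempty set $S$ of its points, every $a\in[r]$ and every $t\in\bR$, where $s=|S|$:
\begin{align}
&\|\bar G_S\|^2\le C_0(p/s+\log n),\label{eq:reg1}\\
&\Big|\#\{j\in C_a\setminus S:\ip{\bar G_S}{G_j}\le t\|\bar G_S\|\}-\Phi(t)\,|C_a\setminus S|\Big|\le C_0\sqrt{ns\log(en/s)}.\label{eq:reg2}
\end{align}
The true reading is regular w.h.p. This follows from chi-squared tails and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, with a union bound over the at most $(en/s)^s$ sets of size $s$.

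\begin{lemma}\label{lem:pair}
After a permutation of labels, two regular readings of one data set disagree on $O(s_0)$ of their common points.
\end{lemma}

\paragraph{The bound $\sqrt{ms_0}$.}
Align the labels of all regular readings with one of them. Lemma~\ref{lem:pair} then holds for every pair without further permutation.

Take any distribution over regular readings. Let $q_{ia}$ be the probability that point $i$ is included with label $a$. Put $q_i=\sum_aq_{ia}$ and $e_i=q_i-\max_aq_{ia}$. The plurality labeling has expected error at most $\sum_ie_i$. Two independent readings disagree at $i$ with probability at least $q_ie_i/r$, so
\[
\sum_ie_i^2\le\sum_iq_ie_i\lesssim s_0 .
\]
Since $\sum_i(1-q_i)=m$, at most $2m$ points have $q_i<1/2$. Applying Cauchy--Schwarz to these points gives $\sum_ie_i\lesssim s_0+\sqrt{ms_0}\lesssim\sqrt{ms_0}$.

There are finitely many labeled subsets, so the minimax theorem gives one random labeling with expected error $O(\sqrt{ms_0})$ for every regular reading. Giving each point its most likely label at most doubles this error.

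\paragraph{The bound $s_0p/m$.}
Let $c_1$ be a small constant. If $p\ge c_1n\Delta^2$, then $s_0p/m\ge c_1^2m\gtrsim\sqrt{ms_0}$ and the first bound suffices. Otherwise take any regular reading, let $\hat\mu_a$ be its cluster averages, and assign every point to the nearest $\hat\mu_a$.

Let $\bar\mu_a$ be the true cluster averages. By Lemma~\ref{lem:pair}, a true cluster and its counterpart each reduce to their intersection after deleting $O(m)$ points. By \eqref{eq:basic}, \eqref{eq:reg1} and $p\ge m\log n$, such a deletion moves the average by $O(\sqrt{mp}/n)$. Hence $w_a=\hat\mu_a-\bar\mu_a$ satisfies $\|w_a\|^2\lesssim mp/n^2=o(\Delta^2)$.

Gaussian tail bounds give, w.h.p., $\|\bar\mu_a-\mu_a\|^2\lesssim p/n$ and
\[
|\ip{W_i}{\bar\mu_a-\bar\mu_b}|\lesssim d_{ab}\sqrt{\log n}+\sqrt{p\log n/n}+p/n\qquad(i\in\cI,\ a\ne b).
\]
Both bounds are small multiples of $d_{ab}^2$. So a point of $C_a$ assigned to $b$ has $\ip{W_i}{w_b-w_a}\ge\Delta^2/4$. Averaging over the set $S$ of such points gives
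\[
\Delta^4\lesssim(p/|S|+\log n)\,mp/n^2 .
\]
Since $mp\log n/n^2=o(\Delta^4)$, we get $|S|\lesssim s_0p/m$.\qed

\subsection{Proof of Theorem~\ref{th:rate}(b) and (c)}

The hypotheses of either part imply $m\to\infty$. Fix $\delta\in(0,1/2)$. Besides the distant clusters, the data set has two parts:
\begin{itemize}
\item a \emph{pool} of $L=n_2+\lfloor(1-\delta)m\rfloor$ points $z_jy_j$, with fixed alternating signs $z_j$;
\item a $k\times k$ grid of \emph{cells} of $s$ points each, with at most $\delta m$ points in total.
\end{itemize}
Each row and each column of the grid defines a reading. A row reading gives its $k$ cells the label $+$, and a column reading gives its $k$ cells the label $-$. A cell may have separate versions for its row and its column. It is \emph{shared} if they coincide.

A reading may \emph{flag} pool points, independently with probability $q=(1-2\delta)m/L$. It includes the first $n_2-ks$ unflagged pool points, which exist w.h.p.

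\begin{lemma}\label{lem:grid}
Suppose each of the $2k$ readings is within $o(1)$ of an uncontaminated sample, and the expected number of shared cells is at least $k^2/2$. Then every estimator has $\err\ge ks/8$ with probability at least $1/8-o(1)$ on some instance.
\end{lemma}

\begin{proof}
Permute the output labels to agree best with the pool and the distant clusters. Any other permutation makes $(1-o(1))N>ks$ errors in every reading. Let $E_h\le ks$ count the errors on the cells of reading $h$. Each point of a shared cell is wrong for its row or for its column. So $\sum_h\bE E_h\ge k^2s/2$, and some $h$ has $\bE E_h\ge ks/4$. For this reading $P(E_h\ge ks/8)\ge1/8$.
\end{proof}

\paragraph{Part (c).}
Take $\delta=\eta/3$, and let $\mu$ be uniform on the sphere of radius $\Delta/2$. By rotation invariance, the law of a sample is determined by that of its Gram matrix. For independent $\cN(\mu,I)$ vectors this matrix is $xx^T+\mathsf W$. Here $x\sim\cN(\frac\Delta2\mathbf 1,I)$, and $\mathsf W$ is an independent standard Wishart matrix with $p'=p-1$ degrees of freedom.

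When $p'/n^3\to\infty$, $\mathsf W$ is within $o(1)$ of $p'I+\sqrt{p'}\,\mathsf G$, where $\mathsf G$ is symmetric with independent $\cN(0,1)$ entries above the diagonal and $\cN(0,2)$ entries on it \cite{jiangli,bubeck}. Also $\|xx^T-\frac{\Delta^2}4\mathbf 1\mathbf 1^T\|_F=O_P(n\Delta)=o_P(\sqrt p)$, since $n\le p^{1/4}$ and $\Delta^2=o(\sqrt p)$. It therefore suffices to give the signed points of each reading the Gram law
\[
p'I+\tfrac{\Delta^2}{4}\mathbf 1\mathbf 1^T+\sqrt{p'}\,\mathsf G .
\]
The center of each reading can then be drawn from its conditional law.

Generate the pool--pool and cell--cell entries from this law. Now consider the $s$ inner products between a cell and a pool vector $y_j$. Their laws under the two labels differ only in the normalized sum, which must be $\cN(\pm\theta,1)$ with $\theta=\sqrt s\,\Delta^2/(4\sqrt{p'})$. Choose
\[
s=\big\lfloor(1-\eta)^2\,2\pi\varepsilon^2p/\Delta^4\big\rfloor\ge1,\qquad k=\lfloor\sqrt{\delta m/s}\rfloor .
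\]
The two normal laws are at distance at most $\theta\sqrt{2/\pi}\le q$. So there are laws $F_0,F_+,F_-$ with $\cN(\pm\theta,1)=(1-q)F_0+qF_\pm$.

Let all $2k$ readings flag independently. Given the flags, draw the normalized sums independently. For the cell $(g,l)$ and the pool point $j$, use $F_+$ if column $l$ flags $j$ and row $g$ does not. Use $F_-$ if row $g$ flags $j$ and column $l$ does not. Otherwise use $F_0$.

If row $g$ does not flag $j$, averaging over the column flags makes its $k$ sums independent $\cN(\theta,1)$ variables. The same holds for columns with $-\theta$. So every reading has the required Gram law. W.h.p.\ the whole matrix differs from $p'I$ by $O(\sqrt{p\log n})$ in each entry, and is therefore positive definite. Realize it by vectors in $\bR^p$ with a uniformly random orientation. All cells are shared and $ks\asymp\sqrt{ms_0}\ge M_*$, so Lemma~\ref{lem:grid} applies.

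\paragraph{Part (b).}
In lower dimension the entries of the Gram matrix are dependent, and we build the grid one row at a time. Take $\delta=1/4$ and $\mu\sim\cN(0,\tau^2I)$ with $\tau^2=\Delta^2/p$. The separation is then at least $\Delta$ w.h.p. For a small constant $c_1$, let
\[
s=\lfloor c_1s_0/\log n\rfloor,\qquad k=\big\lfloor c_1\min\{\sqrt{m/s},\,p/m\}\big\rfloor .
\]
Both are positive, $2k^2s\le m/4$, and $ks\gtrsim M_*/\log n$.

Represent a cell by its normalized sum $u=s^{-1/2}\sum Y_i$. The residuals about the cell average are independent of $u$ and have the same law under both labels. Say that a center $\mu$, pool vectors $y_j$ and cells $u_l$ are \emph{clean with sign $\pm$} if $\mu$ follows the prior and, given $\mu$, the $y_j\sim\cN(\mu,I)$ and $u_l\sim\cN(\pm\sqrt s\mu,I)$ are independent.

\begin{lemma}\label{lem:row}
There is a joint law of a flagged set $F$, centers $\mu$ and $\mu'$, a pool $y$ and cells $u_1,\dots,u_k$ with these properties.
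\begin{itemize}
\item[(i)] Given $F$, the collection $(\mu,(y_j)_{j\notin F},u_1,\dots,u_k)$ is clean with sign $+$.
\item[(ii)] Uniformly in $l$, the collection $(\mu',y,u_l)$ is within $o(1)$ of being clean with sign $-$.
\end{itemize}
\end{lemma}

Draw $(\mu',y)$ from this law. Then draw $k$ conditionally independent copies of the remaining variables. These are the rows, with cells $u_{gl}$, and each row reading is clean by (i).

Given $(\mu',y)$, the cells $u_{1l},\dots,u_{kl}$ are independent. By (ii), the conditional law of each is on average within $o(1)$ of $\cN(-\sqrt s\mu',I)$. Couple each $u_{gl}$ maximally, independently over $g$, with a column version that has exactly this conditional law. Column $l$ uses these versions, the center $\mu'$ and no flags, so it is within $o(1)$ of being clean. Each cell is shared with probability $1-o(1)$, and Lemma~\ref{lem:grid} applies.\qed

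\section{Conclusion}

Strong consistency survives arbitrary outliers down to the separation \eqref{eq:thr} and no further. A bounded kernel with the right clipping level reaches this limit. Below it, in high dimension, the loss is governed by uncertainty about which points are inliers. We leave open whether the logarithms in Theorem~\ref{th:rate}(b) can be removed for all $p$, and whether the rate $M_*$ can be attained in polynomial time.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:rigid}}

Let $M=XX^T$, $M'=X'X'^T$ and $E=M-M'$. The Powers--St{\o}rmer inequality \cite{ps} states that $\|M^{1/2}-M'^{1/2}\|_F^2\le\|E\|_*$. Since $E$ has rank at most $2r$,
\[
\min_Q\sum_i\|X'_i-QX_i\|^2=\tr M+\tr M'-2\|M^{1/2}M'^{1/2}\|_*\le\|M^{1/2}-M'^{1/2}\|_F^2\le2rt .
\]
This gives the first claim. For the second, use the identity
\[
E_{ii}+E_{jj}=2E_{ij}+\|X_i-X_j\|^2-\|X'_i-X'_j\|^2 .
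\]
Fix a cluster $J$, and let $\bar e$ be the average of $E_{jj}$ over $J$. Average the identity over $j\in J$, and sum absolute values over $i\in J$. The first term on the right contributes at most $2\|E\|$. The other two contribute $O(t)$, by the hypothesis and the first claim. So $\sum_{i\in J}|E_{ii}+\bar e|\lesssim t$. This sum is at least $2|J||\bar e|$, and therefore $\sum_{i\in J}|E_{ii}|\lesssim t$.\qed

\section{Proof of Lemma~\ref{lem:init}}

By \eqref{eq:basic}, $H_{A\cap\cI}$ is within $\sigma$ of a positive semidefinite matrix of rank at most $r$. Suppose $\vartheta=\max\{\lambda_{r+1}(H_A),-\lambda_{\min}(H_A)\}>2\sigma$. We claim that the outlier rows of $U$ have operator norm greater than $1/2$.

Suppose not. Let $\mathcal U$ be the span of some $r+1$ columns of $U$. For $v\in\mathcal U$, let $x$ be $v$ with its outlier coordinates set to zero. These vectors $x$ form a space of dimension $r+1$. Since $\ip xv=\|x\|^2\ge\frac34\|v\|^2$, each has at least $3/4$ of its squared norm in $\mathcal U$. There are two cases.
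\begin{itemize}
\item If $\lambda_{r+1}=\vartheta$, use the top $r+1$ eigenvectors. Then $x^TH_Ax\ge\vartheta\|x\|^2/2$ for all such $x$, so $\lambda_{r+1}(H_{A\cap\cI})>\sigma$.
\item If $\lambda_{\min}=-\vartheta$, use the top $r$ eigenvectors and the bottom one, and pick $x\ne0$ orthogonal to the top $r$. Then $x^TH_Ax\le-\vartheta\|x\|^2/2$, so $\lambda_{\min}(H_{A\cap\cI})<-\sigma$.
\end{itemize}
Both are impossible, which proves the claim. Each deletion thus removes an outlier with conditional probability at least $1/(4r+8)$. So w.h.p.\ there are $O(m+\log n)$ deletions.

At the end $\|H_A-\hat X\hat X^T\|\le2\sigma$. Lemma~\ref{lem:rigid}, applied on $A\cap\cI$ with $t=3\sigma$, gives the bound on the offsets. It also gives $\sum_{j\in A\cap\cI}\|\hat X_j-Q\mu_{z_j}\|^2\lesssim\sigma=o(N\Gamma)$. Hence all but $o(n)$ points are \emph{core} points, meaning inliers with $\|\hat X_j-Q\mu_{z_j}\|\le\Delta_*/8$.

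Inductively, each ball of radius $\Delta_*/4$ chosen in the last step holds at least $(1-o(1))N$ unlabeled points. It therefore holds a core point of a new cluster $a$. The ball of radius $\Delta_*/2$ then contains the whole core of $a$. It lies within $7\Delta_*/8$ of $Q\mu_a$, so it contains no other core point. Finally, a point of $C_b$ placed in cluster $a\ne b$ has $\|\hat X_j-Q\mu_b\|\ge d_{ab}/8$, which gives the remaining bound.\qed

\section{Proof of Lemma~\ref{lem:conc}}

Since $p\ge\log^2n$, w.h.p.\ $\|G_i\|^2=(1+o(1))p$ for all $i$. Given $G_i$, the $g_{ij}$ are independent $\cN(0,\|G_i\|^2/p)$ variables. Part (i) follows from the DKW and Hoeffding inequalities.

For (ii), write $d=d_{ab}$ and note that $\rho_{ib}-\rho_{ia}=d^2+2\ip{W_i}{\mu_a-\mu_b}$. Given $G_i$, the left side of (ii) minus $d^2$ is a sum of independent centered terms. One is Gaussian, and the others are bounded by $O(\sqrt p/N)$. The total variance is $\Sigma^2=(4+o(1))(d^2+2V_cp/N)$.

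For $|t|\lesssim\sqrt{\log n}/\Sigma$, each bounded term multiplied by $t$ is $O(\sqrt{\log n/n})$. So the log moment generating function at $t$ is $(1+o(1))t^2\Sigma^2/2$. The sum is therefore below $-(1+\delta/3)\Sigma\sqrt{2\log n}$ with probability $o(1/n)$. A union bound and \eqref{eq:margin} give (ii).

For (iii), let $J$ be a uniformly random subset of $\cI$. Since $K$ has zero diagonal, it is four times the expectation of its block $K_{J,J^c}$, padded with zeros. Given $J$ and $(G_i)_{i\in J}$, the columns of this block are independent and centered. The inner product of column $j$ with a unit vector is a Lipschitz function of $G_j$ with constant $\|G_J\|/\sqrt p$. Gaussian concentration and a net argument give
\[
\bE\|K\|\lesssim\sqrt n\,\bE\|G\|/\sqrt p\lesssim\sqrt{n(1+n/p)} .
\]
By Markov's inequality, w.h.p.\ $p\|K\|^2/N^2\lesssim\sqrt{\log n}\,(1+p/n)$. By \eqref{eq:order}, $\Gamma^2\gtrsim(1+p/n)\log n$, which gives (iii).\qed

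\section{Proof of Lemma~\ref{lem:huber}}

The inliers labeled $a$ differ from $C_a$ in $o(n)$ points, so $\xi_{ia}=o(N)$. For such an inlier $j\ne i$,
\begin{align*}
\|Y_i-Y_j\|^2-\nu_j&=\rho_{ia}-2\sqrt p\,g_{ij}+e_j,\\
e_j&=\|X_j-\mu_a\|^2-2\ip{X_i-\mu_a}{X_j-\mu_a}+\|G_j\|^2-\nu_j .
\end{align*}
In a good state $\sum_j\|X_j-\mu_a\|^2=o(N\Gamma)$. Also $\|X_i-\mu_a\|^2\lesssim D_{ia}$. Cauchy--Schwarz gives $\sum_j|e_j|=o(ND_{ia})$.

Write $T_{ia}=\rho_{ia}-2\sqrt p\,x$. The sum defining $T_{ia}$ is nondecreasing in $x$, and the outliers contribute at most $cm_a$ to it in absolute value. By Lemma~\ref{lem:conc}(i), uniformly for $|x|\le1$,
\begin{equation}\label{eq:lin}
\sum_j\psi_c(x-g_{ij})=-\xi_{ia}+N\int_0^x\big(P(|Z-u|\le c)+o(1)\big)\,du .
\end{equation}

Suppose $D_{ia}\le\sqrt p$. Since $\psi_c$ is 1-Lipschitz, the $e_j$ change the sum by $o(ND_{ia}/\sqrt p)=o(N)$. By \eqref{eq:lin} every root has $x=o(1)$, and then
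\[
|(\alpha_c+o(1))Nx-\xi_{ia}|\le cm_a+o(ND_{ia}/\sqrt p).
\]
This gives the claim, because $\varepsilon\sqrt p\lesssim D_{ia}$.

Suppose $D_{ia}>\sqrt p$. By Markov's inequality, all but $o(N)$ of the $e_j$ are $o(D_{ia})$. Monotonicity and \eqref{eq:lin} give $x=o(D_{ia}/\sqrt p)$. So $T_{ia}-\rho_{ia}$ and $\sqrt p\,\xi_{ia}/N$ are both $o(D_{ia})$.\qed

\section{Proof of Lemma~\ref{lem:plant}}

Fix $\mu$ and $z$. We have $P(R_i)\gtrsim e^{-(\lambda+1)^2/2}$. Also $\bE\psi_c(\theta_i+Z)^2\le\bE\psi_c(Z)^2\cosh(\theta Z)=(1+o(1))\beta_c$, uniformly in $c$.

Since $\theta c\to0$, the tilt $\ell_i$ is uniformly $1+o(1)$. Its variance under $\cN(\theta_i,1)$ is therefore $O(\theta^2\beta_c)$. Under the tilted law, $\log\ell_i$ has mean at most $(1+o(1))\theta^2\beta_c/2$ and variance $O(\theta^2\beta_c)$. By Chebyshev's inequality and \eqref{eq:budget}, w.h.p.\ under $P_i$,
\[
\log\Lambda_i\le\lambda^2/2+N\theta^2\beta_c+o(\log n)\le(1-\eta/3)\log n .
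\]
So under $P$, the truncation $\Lambda'_i=\Lambda_i\mathbf 1\{\Lambda_i\le n^{1-\eta/3}\}$ has mean $1-o(1)$ and second moment $o(n)$.

Next we bound $\bE\Lambda_1\Lambda_2$. The two factors that couple $y_1$ with $y_2$ contribute at most $e^{4\theta c}=1+o(1)$. Given $y_1$ and $y_2$, the pairs $(\ip{y_j}{v_1},\ip{y_j}{v_2})$, $j\ge3$, are independent Gaussian pairs with correlation $\varrho=\ip{v_1}{v_2}$. By Hermite expansion, functions of the two coordinates have correlation at most $|\varrho|$. So each $j$ contributes at most $1+C|\varrho|\theta^2\beta_c$.

By \eqref{eq:budget} and the definition of $\theta$, we have $N\theta^2\beta_c\lesssim\min\{\log n,p/n\}$. Hence
\[
\bE\Lambda_1\Lambda_2\le(1+o(1))\,\bE\big[e^{C|\varrho|\min\{\log n,\,p/n\}}\,\big|\,R_1\cap R_2\big].
\]
If $p\le\sqrt n$, this is $1+o(1)$. If $p>\sqrt n$, then $\Delta^2\lesssim\sqrt p$. In this case $|\varrho|$ is at most $\Delta^2/(4p)$ plus the absolute inner product of two independent uniform unit vectors in $\bR^{p-1}$. So $\varrho$ is sub-gaussian at scale $p^{-1/2}\le n^{-1/4}$, and the bound is again $1+o(1)$.

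It follows that $n_2^{-1}\sum_i\Lambda'_i\to1$ in $L^2(P)$. Therefore $n_2^{-1}\sum_i\Lambda_i\to1$ in $L^1(P)$.\qed

\section{Proof of Lemma~\ref{lem:pair}}

Primes refer to the second reading. On the common points $\|XX^T-X'X'^T\|\le2\sigma$, and $\sigma=o(n\Delta^2)$. Summing over these points, Lemma~\ref{lem:rigid} and \eqref{eq:basic} give
\begin{equation}\label{eq:two}
\sum_i\|\mu'_{z'_i}-Q\mu_{z_i}\|^2+\sum_i\big|\|G_i\|^2-\|G'_i\|^2\big|=o(n\Delta^2).
\end{equation}
So after a permutation $\|\mu'_a-Q\mu_a\|=o(\Delta)$ for all $a$, and the readings disagree on $o(n)$ points.

Let $S$ be the largest of the sets $C_a\cap C'_b$ with $a\ne b$, and assume it is nonempty. Put
\[
s=|S|,\quad d=d_{ab},\quad \tau=d^2+2\sqrt{C_0(p/s+\log n)},\quad
\zeta=\frac mn+\sqrt{\frac{s\log(en/s)}n}=o(1).
\]
For $l\in\{a,b\}$ let $\rho_l=\|\bar Y_S-\mu_l\|^2$. Let $f_l(t)$ be the average over $j\in C_l\cap C'_l$ of
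\[
\psi_\tau\big(\|\bar Y_S-Y_j\|^2-\|G_j\|^2-t\big).
\]
Define $\rho'_l$ and $f'_l$ in the same way from the second reading. By \eqref{eq:two}, $f_l-f'_l=o(d^2)$ uniformly in $t$.

The argument of $\psi_\tau$ equals $\rho_l-t-2\ip{\bar G_S}{G_j}$ plus the term $\|X_j-\mu_l\|^2-2\ip{\bar X_S-\mu_l}{X_j-\mu_l}$. By \eqref{eq:basic}, this term has average absolute value $o(d^2)$. The set $C_l\cap C'_l$ omits at most $m+r^2s$ points of $C_l\setminus S$. So \eqref{eq:reg2} gives
\[
f_l(t)=\bE\,\psi_\tau\big(\rho_l-t-2\|\bar G_S\|Z\big)+O(\tau\zeta)+o(d^2).
\]
Since $2\|\bar G_S\|\le\tau$, the expectation has absolute value $\asymp\min\{|\rho_l-t|,\tau\}$. The same expansion holds for $f'_l$. Comparing them at $t=\rho'_l$ yields
\[
\min\{|\rho_l-\rho'_l|,\tau\}\lesssim\tau\zeta+o(d^2).
\]

By the last bound in \eqref{eq:basic}, $\rho_b-\rho_a\ge d^2/2$ and $\rho'_b-\rho'_a\le-d^2/2$. So $|\rho_l-\rho'_l|\ge d^2/2$ for some $l$, and hence $d^2\lesssim\tau\zeta$. Since $\zeta=o(1)$, this gives
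\[
d^2\lesssim\frac mn\sqrt{\frac ps}+\sqrt{\frac{p\log n}n}+\sqrt{\log n}.
\]
The assumption on $\Delta$ absorbs the last two terms. Thus $s\lesssim s_0$, and there are at most $r^2s$ disagreements.\qed

\section{Proof of Lemma~\ref{lem:row}}

\paragraph{Shifting a Wishart matrix.}
Let $\mathsf W$ be a $d\times d$ standard Wishart matrix with $\nu\ge2d$ degrees of freedom, where $\nu$ is large. For every symmetric $H$,
\begin{equation}\label{eq:shift}
d_{TV}(\mathsf W+H,\mathsf W)\lesssim\|H\|_F/\sqrt\nu .
\end{equation}
Indeed, the density $f\propto\det(\mathsf W)^{(\nu-d-1)/2}e^{-\tr(\mathsf W)/2}$ vanishes to high order on the boundary of the positive semidefinite cone. So the distance is at most $\int|\partial_Hf|$, whose square is at most
\[
\bE(\partial_H\log f)^2=-\bE\,\partial_H^2\log f=\tfrac{\nu-d-1}2\,\bE\,\tr(\mathsf W^{-1}H\mathsf W^{-1}H).
\]
By \cite{rosen}, the last expectation equals
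\[
\frac{(\nu-d-1)\|H\|_F^2+(\tr H)^2}{(\nu-d)(\nu-d-1)(\nu-d-3)}\lesssim\frac{\|H\|_F^2}{\nu^2}.
\]

\paragraph{One cell.}
Put $v=\tau^2/(1+s\tau^2)$ and $\theta=2\Delta\sqrt{sv}$. For small $c_1$, our choice of $s$ and $k$ gives
\begin{equation}\label{eq:par}
s\tau^2=o(1),\qquad q/\theta\ge3\sqrt{\log n},\qquad km\le c_1p,\qquad ks\Delta^2=o(p).
\end{equation}
The last relation uses $ks\le\sqrt{ms_0}$ and $p\ge m$. For a clean cell with sign $\pm$, we have $u\sim\cN(0,(1+s\tau^2)I)$, and given $u$ the center is $\cN(\pm\sqrt s\,vu,vI)$.

Define a law $\mathsf Q$ as follows. Draw the flagged set $F$, and draw $(\mu,(y_j)_{j\notin F},u)$ clean with sign $+$. Put $\hat u=u/\|u\|$ and $\mu'=\mu-\theta\hat u$. For $j\in F$, independently, let $y_j-\mu'$ be standard Gaussian orthogonally to $\hat u$, and give its coordinate along $\hat u$ the density
\[
f_*(x)\propto\big(\phi(x)-(1-q)\phi(x-\theta)\big)_+ .
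\]
This density has bounded fourth moment, because $f_*(x)\le\phi(x-\theta)+|\phi(x)-\phi(x-\theta)|/q$.

The expression inside the positive part is nonnegative for $x\le q/\theta$. So $(1-q)\cN(\theta,1)+qf_*$ is within $n^{-3}$ of $\cN(0,1)$. Averaging over $F$, the pool given $(u,\mu')$ is therefore within $o(1)$ of independent $\cN(\mu',I)$ vectors.

Given $u$, the vector $\mu'$ is Gaussian with covariance $vI$. Its mean differs from $-\sqrt s\,vu$ by
\[
2\sqrt s\,v\,\Big|\|u\|-\sqrt{p(1+s\tau^2)}\Big|=o_P(\sqrt v).
\]
So under $\mathsf Q$, the collection $(\mu',y,u)$ is within $o(1)$ of being clean with sign $-$.

\paragraph{What the pool reveals about the cell.}
Condition on $F$. We may assume $|F|\le m$, since on the complementary event of probability $o(1)$ any law satisfying (i) will do. Let $\bar y$ be the average of the $L_1$ unflagged pool vectors. Let $B$ be the matrix with rows
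\[
\mu'/\sqrt v,\qquad\sqrt{L_1}\,(\bar y-\mu'),\qquad y_j-\mu'\quad(j\in F).
\]
Let $\cH$ be its row space, which contains $\bar y$. The residuals $y_j-\bar y$, $j\notin F$, are independent of $(u,B)$.

Put $x=B\hat u$. Given $\|u\|$ and $x$, the matrix $B$ is rotation invariant and $BB^T=xx^T+\mathsf W$, where $\mathsf W$ has $p-1$ degrees of freedom. The first two entries of $x$ are $-\sqrt s\Delta+O_P(1)$ and $\sqrt{L_1}\theta+O_P(1)$. The others are independent draws from $f_*$, independent also of those two entries and of $\|u\|$. So w.h.p.\ $\|x\|^2\le C(m+s\Delta^2)=o(p)$, with $C$ independent of $c_1$. This has two consequences.

First, the projection of $u$ on $\cH$ has squared norm $\|u\|^2x^T(BB^T)^{-1}x$. By \eqref{eq:par}, w.h.p.\ this is at most
\begin{equation}\label{eq:proj}
\|u\|^2\|x\|^2/\lambda_{\min}(\mathsf W)\le2\|x\|^2\le p/(4k).
\end{equation}

Second, the statistic $t(u)=(\|u\|,\ip u{\bar y})$ is a function of $\|u\|$ and the first two entries of $x$. Replacing those two entries by their central values changes $xx^T$ by $o_P(\sqrt p)$ in Frobenius norm. By \eqref{eq:shift}, the law of $(t(u),B)$ is within $o(1)$ of the product of its marginals.

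\paragraph{Many cells.}
Draw $(\bar y,\tilde u_1,\dots,\tilde u_k)$ from the clean law with sign $+$. Draw $B$ from its law under $\mathsf Q$ given $\bar y$, conditionally independently of the $\tilde u_l$.

Each pair $(t(\tilde u_l),\bar y)$ has the law of $(t(u),\bar y)$, which is nearly a product. So $(t(\tilde u_l),B)$ is nearly a product too, and is within $o(1)$ of $(t(u),B)$. We can therefore choose $u'_l$ such that $(u'_l,B)$ has law $\mathsf Q$ and $t(u'_l)=t(\tilde u_l)$ w.h.p. Averaging over rotations makes this coupling rotation invariant.

Call $l$ \emph{successful} if $t(u'_l)=t(\tilde u_l)$ and the projection of $u'_l$ on $\cH$ has squared norm at most $p/(4k)$. By \eqref{eq:proj}, each $l$ is successful w.h.p. For successful $l$, let $w_l$ be the projection of $u'_l$ on $\cH\cap\bar y^\perp$. For other $l$, let $w_l=0$. The Gram matrix of the $w_l$ has norm at most $p/4$.

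Let $\tilde S$ be the Gram matrix of the components of the $\tilde u_l$ orthogonal to $\bar y$. Since $k=o(p)$, w.h.p.\ $\tilde S\succeq(p/2)I$. On this event choose $w'_1,\dots,w'_k\in\cH^\perp$, uniformly oriented, with
\[
\ip{w'_l}{w'_{l'}}=\tilde S_{ll'}-\ip{w_l}{w_{l'}},
\]
and set
\[
u_l=\frac{\ip{\tilde u_l}{\bar y}}{\|\bar y\|^2}\,\bar y+w_l+w'_l .
\]
Off this event set $u_l=\tilde u_l$.

The families $(\bar y,u_1,\dots,u_k)$ and $(\bar y,\tilde u_1,\dots,\tilde u_k)$ are rotation invariant and have the same Gram matrix. They therefore have the same law. Add independent residuals to $\bar y$ to form the unflagged pool, and draw $\mu$ from its clean conditional law given these vectors and the cells. This proves (i).

Read $\mu'$ and the flagged pool vectors from $B$. For successful $l$, on the event above, $(u_l,B)$ has the same Gram matrix as $(u'_l,B)$. Both are rotation invariant, so $(u_l,B)$ is within $o(1)$ of $\mathsf Q$. Together with the analysis of one cell, this proves (ii).\qed

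\end{document}
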